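# Probabilistic Client Selection Attains the Optimal Order of Uplink Cost for High-Dimensional Non-Convex Federated Learning over Orthogonal Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the uplink cost of finding an $\epsilon$-stationary point in federated learning (FL). There are $K\ge2$ clients with non-convex $L$-smooth losses on $\mathbb R^d$, gradients bounded by $G$, and initial gap at most $F$. Put $T=LF/\epsilon^2$, and assume $G^2\ge LF$, $\epsilon\le cLF/G$ and $d\ge CT\ln T$ for universal constants $c,C$. Then the minimum worst-case number of uplink bits is
$$\Theta\big(d\,T\min\{\sqrt K,\;G/\epsilon\}\big).$$
Over orthogonal Gaussian channels with common gain $h$, noise density $N_0$ and at most $e^{d/T}$ channel uses, the minimum worst-case energy is $N_0/h$ times the same order. The converse covers randomized interactive protocols with a free downlink and computationally unbounded clients. Data-independent probabilistic client selection attains it. Under stronger conditions on $G$ and $\epsilon$, we also determine which individual client budgets of total size at most $e^{d/T}$ are feasible, up to a factor $O(\sqrt{\ln K})$.

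## I. Introduction

In wireless FL, battery-powered clients train a common model by uploading messages to a server. Each upload costs energy, so much of the field is concerned with choosing who uploads and how often.

Yang, Liu, Chen, Chen and Li [1] study this question for the asynchronous scheme of [2]. Their clients compute continuously, and client $k$ uploads in round $t$ with probability $p_{k,t}$. They measure convergence by the surrogate $\sum_k(\sum_tp_{k,t})^{-2}$ and trade it against uplink energy.

That surrogate comes from an approximate upper bound for one algorithm. It leaves open how much energy the learning task itself requires. A client might train locally for a long time, stay silent until it has something useful to say, or summarize many gradients in one message. It might also send something other than a gradient or a model.

A converse covering these possibilities cannot use the usual hard functions of optimization, which hide directions from a gradient oracle. A client that knows its whole loss can read those directions and send their sum in one upload. We construct losses that remain hard when each client knows its own loss completely.

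### A. Contributions

- We determine the minimum uplink cost up to universal constants, in bits and in Gaussian-channel energy (Theorem 1). The result holds for every $K\ge2$ in the high-dimensional regime stated in the abstract. It assumes no oracle model, linear-span rule or class of compressors.
- We treat individual budgets when $G^2\ge KLF$ and $T\ge CK\ln(2+G/\epsilon)$ (Theorem 2). In the same dimensions, and for total budget at most $e^{d/T}$, the surrogate of [1] describes feasibility up to a factor $O(\sqrt{\ln K})$ in the budgets.
- We embed many independent $\Theta(d)$-dimensional communication problems in one smooth loss on $\mathbb R^d$. A periodic clock lets them reuse the same coordinates, and every approximate stationary point solves most of them.

Thus, in these regimes, local training, data-dependent upload triggers and analog modulation improve the worst-case total cost by at most a constant factor.

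### B. Prior Work

Data-dependent upload rules appear in [3], [4], and [5] assigns different costs to different selection strategies. Our achievability scheme adapts known ideas: the recursive estimator and normalized steps of SPIDER [6], the compressed gradient differences of MARINA [7], and stochastic rounding [8]. The main contribution here is the converse.

For gradient oracles, the order $T$ is optimal for one smooth function [9], and $\epsilon^{-3}$ is optimal for stochastic problems with mean-squared smoothness [10]. Peng, Tang and Jia [11] recently proved the tight bound $\Omega(K+\sqrt KT)$ for individually smooth finite sums. These bounds charge for gradient evaluations, which are free in our model. The compression lower bounds of [12] restrict the algorithms and use worst-case compressors.

The bounds for unrestricted protocols in [13], [14] concern convex losses and grow logarithmically with the inverse accuracy. We know of no earlier bound of order $d/\epsilon^2$ for unrestricted protocols on smooth losses, even with two clients.

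Our proof borrows three general ideas. Splitting a hidden solution between players is used for discrete local search in [15]. Averaging information over table entries is standard in communication complexity [16]. The sharp Young inequality is used to bound densities of sums in [17].

Section II gives the model, and Section III analyzes the selection scheme and formulates the problem. Section IV solves it, Section V treats individual budgets, and Section VI concludes. Proofs are in the Appendix.

## II. System Model

Table I lists the main notation. The letters $c$ and $C$ denote sufficiently small and sufficiently large positive universal constants.

**Table I. Key notation**

| Symbol | Meaning |
|---|---|
| $K$, $d$ | Number of clients, model dimension |
| $L$, $G$, $F$ | Smoothness, gradient bound, initial gap |
| $T$ | $LF/\epsilon^2$ |
| $p_k$, $\Delta_k$ | Selection probability and refresh interval of client $k$ |
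| $h_k$, $N_0$ | Channel gain, noise density |
| $B$, $B_k$ | Total and individual load budgets |

### A. FL Model

Client $k$ knows a differentiable loss $f_k:\mathbb R^d\to\mathbb R$. The global loss is $f=\frac1K\sum_kf_k$.

**Assumption 1.** Each $\nabla f_k$ is $L$-Lipschitz and has norm at most $G$ everywhere. Moreover, $f(0)-\inf f\le F$.

A protocol is *$\epsilon$-accurate* if, on every such input, its output satisfies $\|\nabla f(\hat x)\|\le\epsilon$ with probability at least $2/3$.

### B. Communication Model

We consider two uplinks and measure both by a quantity called *load*.

- **Digital uplink.** One use delivers one bit without error and has load $1$.
- **Gaussian uplink.** Client $k$ sends a real number $\xi$ at energy $\xi^2$. The server receives $\sqrt{2h_k/N_0}\,\xi$ plus independent standard normal noise. The load is $2h_k\xi^2/N_0$.

So Gaussian load $B_k$ corresponds to energy $N_0B_k/(2h_k)$. As in [1], computation and the downlink are not charged.

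Budgets are hard limits. They must hold for all randomness and all tuples of $L$-smooth losses with gradients bounded by $G$, whether or not the gap condition holds.

### C. Protocol

All parties share a random string. The *transcript* is the sequence of channel outputs so far.

- **Step 1:** Using the transcript and the string, the server stops or names a client.
- **Step 2:** That client sends any measurable function of its entire loss, the transcript and the string.
- **Step 3:** The server broadcasts the channel output and returns to Step 1.
- **Step 4:** On stopping, the server computes $\hat x$ from the transcript and the string.

Any orthogonal allocation of time and bandwidth is a sequence of such channel uses. On the Gaussian uplink a named client may stay silent at no cost, so autonomous self-selection is included. Superposition of several clients' signals is excluded.

We allow at most $e^{d/T}$ channel uses. For the digital part of Theorem 1 this is no restriction, since a longer protocol already exceeds the lower bound.

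## III. Convergence Analysis and Problem Formulation

### A. Convergence Analysis

Let $\mathrm{rd}_a$ round each coordinate randomly and without bias to a neighboring multiple of $a/\sqrt d$. Set $\delta=\epsilon/100$, $T'=\lceil LF/\delta^2\rceil$, $x_0=0$ and $g_{k,t}=\nabla f_k(x_t)$. For $0\le t<T'$, the server keeps estimates $\hat g_{k,t}$ and updates
$$x_{t+1}=x_t-\frac\delta L\frac{\hat g_t}{\|\hat g_t\|},\qquad \hat g_t=\frac1K\sum_k\hat g_{k,t},$$
with $0/0=0$. It outputs a uniformly random $x_t$ with $t<T'$.

If $\Delta_k\nmid t$, client $k$ uploads $\mathrm{rd}_\delta(g_{k,t}-g_{k,t-1})$ with probability $p_k$. The server adds $1/p_k$ times the upload, if any, to $\hat g_{k,t-1}$. If $\Delta_k\mid t$, the estimate is refreshed in one of two modes.

- **Mode I** uses $p_k=1/\Delta_k$. The client uploads $\mathrm{rd}_{\Delta_k\delta}(g_{k,t}-\hat g_{k,t-\Delta_k})$. The server adds this to $\hat g_{k,t-\Delta_k}$, where $\hat g_{k,-\Delta_k}=0$.
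- **Mode II** applies when $J=\lceil G/\delta\rceil\le\sqrt K$, and uses $\Delta_k=J$ and $p_k=J/K$. With probability $J^2/K$ the client uploads $\mathrm{rd}_{J\delta}(g_{k,t})$. The new estimate is $K/J^2$ times the upload, or zero if there is none.

All selections and roundings use independent randomness. The scheme uses exact local gradients.

**Lemma 1.** *Under Assumption 1, Mode II, and Mode I with $\sum_k\Delta_k^2\le4K^2$, satisfy $\mathbb E\|\nabla f(\hat x)\|\le\epsilon/9$. Each upload has a fixed length of $O(d)$ bits, except that the first upload of client $k$ in Mode I has $O(d\ln(2+G/(\Delta_k\delta)))$ bits.*

*Proof.* See Appendix A.

### B. Problem Formulation

We now optimize over all protocols of Section II:
$$\text{(P1)}:\qquad B^*=\inf\{B:\text{ some }\epsilon\text{-accurate protocol has total load at most }B\}.$$

## IV. Order-Optimal Solution for Problem (P1)

### A. Main Result

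**Theorem 1.** *Let $K\ge2$, $G^2\ge LF$, $\epsilon\le cLF/G$ and $d\ge CT\ln T$. On both uplinks of Section II,*
$$B^*=\Theta\Big(d\,\frac{LF}{\epsilon^2}\min\Big\{\sqrt K,\frac G\epsilon\Big\}\Big),$$
*with universal constants. The scheme of Section III attains this order. If all Gaussian gains equal $h$, the minimum total energy is $N_0B^*/(2h)$.*

*Proof.* See Appendix F, which uses Lemmas 2–5 below.

For comparison, with exact gradients the convergence bound of [1] certifies accuracy $\epsilon$ after order $KTG/\epsilon$ uploads. The optimal number of $\Theta(d)$-bit uploads is smaller by a factor of order $\max\{K,\sqrt K\,G/\epsilon\}$.

### B. A Hard Communication Problem

The universal constants $\varepsilon_0,M_0,C_0,\Gamma_1,\Gamma_2$ are fixed in Appendix B. Take integers $m\ge1$, $M$ and $b$ with
$$M\ge M_0,\qquad 6\mid M,\qquad b\ge mM,\qquad d\ge C_0M\ln b. \tag{1}$$
Put
$$n=\lfloor d/12\rfloor,\quad S=\lceil e^{36n}\rceil,\quad R=4\cdot10^8b^4,\quad r=\lceil3\log_2R\rceil,\quad\rho=e^{-39}.$$
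For large $C_0$ we have $1+6n+Mr\le d\le13n$ and $r\le n$.

Independently for each *stage* $i\in[M]$, draw the following.

1. Independent *shares* $e_{1,i},\dots,e_{m,i}\sim\mathcal N(0,I_n/n)$. Put $c_i=m^{-1/2}\sum_je_{j,i}$.
2. A uniform index $s_i\in[S]$ and a list of *centers* $u_{i,1},\dots,u_{i,S}$. Here $u_{i,s_i}=c_i$, and the other centers are independent $\mathcal N(0,I_n/n)$ vectors.
3. Uniform tables $\theta_i:[S]\to[R]$ and $\beta_i:[R]\to[R^2]$. Center $s$ has the *label* $W_{i,s}=(\theta_i(s),\beta_i(\theta_i(s)))$. The *answer* is $W_i=W_{i,s_i}$.
4. A table $\alpha_i:[R]\to[R^2]$, uniform subject to its graph containing $W_i$.

Party $j\in[m]$ receives $(e_{j,i},\alpha_i)_{i\in[M]}$. Party $0$ receives the collection $Y$ of all centers and all tables $\theta_i,\beta_i$. Nobody is told the indices $s_i$.

The answer is short and easy to check, because it lies in the graphs of both $\alpha_i$ and $\beta_i$. Searching those tables is too expensive. We will show that finding the answer instead requires nearly identifying the long vector $c_i$.

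A center is *isolated* if all other centers in its list are at distance at least $4\rho$ from it. The input is *regular* if, for all $i,j$:

- $\|e_{j,i}\|\le4$ and $|\|c_i\|^2-1|\le\varepsilon_0$;
- $u_{i,s_i}$ is isolated;
- the graphs of $\alpha_i$ and $\beta_i$ meet only in $W_i$.

### C. Embedding into Smooth Losses

Fix a smooth nondecreasing function $\sigma$ equal to $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Let $\zeta(t)=\int_0^t(1-\sigma(t'-4))\,dt'$. In any dimension define
$$\phi(v)=1-\sigma(\|v\|-1),\qquad\psi(v)=\zeta(\|v\|)\frac v{\|v\|},$$
$$\Phi(v)=\int_0^{\|v\|}\zeta(t)\,dt,\qquad\Omega(v)=\int_0^{\|v\|}\sigma(t-1)\,dt.$$
The map $\psi=\nabla\Phi$ is the identity on the ball of radius $4$, with $\|\psi\|\le5$ and $\|D\psi\|\le1$. The function $\Omega$ is convex, vanishes on the unit ball, and satisfies $\Omega(v)\ge\|v\|-2$.

The model consists of a *clock* $y\in\mathbb R$, six *workspaces* in $\mathbb R^n$, and *registers* $v_1,\dots,v_M\in\mathbb R^r$. Any remaining coordinates are ignored. Stage $i$ uses the workspace $z_{[i]}$, where $[i]$ denotes $i$ modulo $6$.

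Let $y_i\in[-M/2,M/2)$ represent $y-i$ modulo $M$. Define smooth $M$-periodic functions of $y$ by
$$\omega_i=\sigma(y_i+1)-\sigma(y_i),\qquad\chi_i=\phi(y_i),\qquad\eta_i=1-\sigma(|y_i|-2),$$
$$\lambda_i(y)=\int_{i-1}^y\Big(\omega_i(t)-\frac1M\Big)dt.$$
The functions $\omega_i,\chi_i,\eta_i$ vanish for $|y_i|\ge1,2,3$ respectively, and $\sum_i\omega_i=1$. The sawtooth $\lambda_i$ satisfies $|\lambda_i|\le1$ everywhere and $|\lambda_i|\le1/M$ for $y_i\in[-2,-1]$.

By a volume argument, the unit ball of $\mathbb R^r$ contains $2^r\ge R^3$ points at mutual distance at least $1/2$. Assign a distinct such point $\ell(w)$ to each label $w\in[R]\times[R^2]$. Put
$$Z_\alpha(v)=\sum_{a\in[R]}\phi\big(8(v-\ell(a,\alpha(a)))\big),$$
$$V_i(z,v)=\frac12\sum_{s:\,u_{i,s}\text{ isolated}}\phi\Big(\frac{z-u_{i,s}}\rho\Big)\,\|\psi(v-\ell(W_{i,s}))\|^2.$$
Party $j\in[m]$ and party $0$ can form, respectively,
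$$H_j=-\sum_i\Big[\Gamma_2\sqrt m\,\eta_i\langle\psi(e_{j,i}),\psi(z_{[i]})\rangle+\lambda_iZ_{\alpha_i}(v_i)\Big],$$
$$H_0=\Gamma_2\sum_{l=0}^5\Phi(z_l)+\sum_i\Big[\frac{\Gamma_2}2\eta_i^2+\Gamma_1\chi_iV_i(z_{[i]},v_i)-\lambda_iZ_{\beta_i}(v_i)+\Omega(v_i)\Big].$$
Let $H=H_0+\frac1m\sum_{j=1}^mH_j$.

When the clock is near $i$, the workspace is pulled to $c_i$ and the register is pulled to $\ell(W_i)$. This pushes the clock forward. The push can be balanced only when almost all registers hold their answers.

**Lemma 2.** *Assume (1).*

*(a) On every input, each of $H_0,\dots,H_m$ is $C_0\sqrt m$-smooth and has gradient norm at most $C_0(\sqrt m+\sqrt M)$.*

*(b) The input is regular with probability at least $0.95$.*

*(c) On a regular input, $H(0)-\inf H\le C_0M$. At any point with $\|\nabla H\|\le\varepsilon_0$, the label point nearest to $v_i$ is $\ell(W_i)$ for at least $0.9M$ stages.*

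*Proof.* See Appendix B.

### D. The Converse

In Lemmas 3 and 4, each client holds the zero loss or a rescaled copy of one of $H_0,\dots,H_m$. The shared string is fixed. Let $\hat W_i$ be the label whose point is nearest to register $i$ of the output.

**Lemma 3.** *Suppose that the number of channel uses and the total load are at most $b$. Then there are sets $\mathcal L_i\subseteq[S]$ of size at most $R$, determined by the transcript and $Y$, such that*
$$\Pr(\hat W_i=W_i,\ s_i\notin\mathcal L_i)\le0.02\quad\text{for every }i.$$

*Proof.* See Appendix C.

So a protocol that finds an answer has implicitly narrowed $c_i$ down to a short list. The next lemma shows that this is expensive.

**Lemma 4.** *Suppose that the holders of $H_1,\dots,H_m$ have total load at most $mMd$. For sets $\mathcal L_i$ as above, let $\mathcal E$ be the event that all $\|c_i\|\le2$ and that $s_i\in\mathcal L_i$ for at least $M/2$ stages. Then $\Pr(\mathcal E)\le e^{-nM}$.*

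*Proof.* See Appendix D.

Rescaling gives a bound for any chosen set of clients. Put $C_2=C_0/\varepsilon_0$.

**Lemma 5.** *Let $T\ge C$ and $d\ge CT\ln T$. Let $\mathcal A$ be a nonempty set of $\nu\le K/2$ clients, and let $m$ divide $\nu$. Assume*
$$M^*:=\frac{\nu T}{64C_2^2K\sqrt m}\ge2M_0,\qquad C_2\frac K\nu\sqrt m\,\epsilon+\frac18\sqrt{\frac K\nu LF}\le G. \tag{2}$$
*Then no $\epsilon$-accurate protocol has both total load at most $e^{d/T}$ and load at most $mM^*d/2$ on $\mathcal A$.*

*Proof.* See Appendix E.

## V. Individual Budgets and Energy

Call positive budgets $(B_1,\dots,B_K)$ *feasible* if some $\epsilon$-accurate protocol keeps each client $k$ within load $B_k$. Define
$$\Psi=\frac{dT}K\Big(\sum_kB_k^{-2}\Big)^{1/2}.$$

**Theorem 2.** *Let $K\ge2$, $G^2\ge KLF$, $T\ge CK\ln(2+G/\epsilon)$ and $d\ge CT\ln T$. On both uplinks:*

*(a) If $\Psi\le c$, the budgets are feasible.*

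*(b) If the budgets are feasible and $\sum_kB_k\le e^{d/T}$, the $m$-th smallest budget is at least $c\sqrt m\,dT/K$ for every $m\in[K]$. Consequently $\Psi\le C\sqrt{\ln K}$.*

*Proof.* See Appendix G.

When uploads have $\Theta(d)$ bits, $B_k/d$ is proportional to the number of uploads allowed to client $k$. Hence $\Psi^2$ has the form of the surrogate in [1]. Part (b) also shows that some fairness is necessary: within the stated range, generous budgets for some clients cannot compensate for very small budgets for others.

**Corollary 1.** *Under the assumptions of Theorem 2, consider the Gaussian uplink and put*
$$E^\circ=\frac{N_0dT}K\Big(\sum_kh_k^{-2/3}\Big)^{3/2}.$$
*There are feasible budgets $B_k\propto h_k^{1/3}$ whose energies sum to $O(E^\circ)$. For all feasible budgets with $\sum_kB_k\le e^{d/T}$, the energies sum to $\Omega(E^\circ/\sqrt{\ln K})$.*

*Proof.* Hölder's inequality gives
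$$\Big(\sum_k\frac{B_k}{h_k}\Big)\Big(\sum_kB_k^{-2}\Big)^{1/2}\ge\Big(\sum_kh_k^{-2/3}\Big)^{3/2},$$
with equality for $B_k\propto h_k^{1/3}$. Apply Theorem 2. ∎

This is the cube-root allocation that [1] derives from its surrogate.

## VI. Conclusion

We determined the order of the uplink cost of smooth non-convex FL over orthogonal channels, in the high-dimensional regime of Theorem 1. Probabilistic selection with quantized gradient differences attains it. The results are worst-case statements, and the constants in the converse are far from practical values. The factor $\sqrt{\ln K}$ in Theorem 2 remains open, as do smaller dimensions and the range $G^2<LF$.

## Appendix

### A. Proof of Lemma 1

We always have $\|\mathrm{rd}_a(v)-v\|\le a$. If $\|v\|\le Aa$, the integer vector describing $\mathrm{rd}_a(v)$ has $\ell_1$ norm at most $(A+1)d$. There are at most $(2e(A+2))^d$ such vectors.

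Smoothness gives $\|g_{k,t}-g_{k,t-1}\|\le\delta$. In Mode I, every refresh after the first therefore rounds a vector of norm at most $2\Delta_k\delta$. So $A\le2$ for all uploads except the initial ones in Mode I, where $A=G/(\Delta_k\delta)$. This proves the lengths.

The error $\hat g_{k,t}-g_{k,t}$ is the sum of the errors introduced at the last refresh and in the rounds since. These errors are conditionally centered and, within a round, conditionally independent across clients. All their cross moments vanish.

An ordinary round contributes second moment at most $4\delta^2/p_k$. A refresh contributes at most $\Delta_k^2\delta^2$ in Mode I and $4K\delta^2$ in Mode II. Thus
$$\mathbb E\|\hat g_t-\nabla f(x_t)\|^2\le\begin{cases}5\delta^2K^{-2}\sum_k\Delta_k^2\le20\delta^2&\text{in Mode I},\\8\delta^2&\text{in Mode II}.\end{cases}$$
By smoothness,
$$f(x_{t+1})\le f(x_t)-\frac\delta L\|\nabla f(x_t)\|+\frac{2\delta}L\|\hat g_t-\nabla f(x_t)\|+\frac{\delta^2}{2L}.$$
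Summing gives $\mathbb E\|\nabla f(\hat x)\|\le(1+2\sqrt{20}+\frac12)\delta\le\epsilon/9$. ∎

### B. Proof of Lemma 2

The functions $\phi,\psi$ and their first two derivatives have dimension-free bounds. So do the first two derivatives of $\Phi$ and $\Omega$. In each sum defining $Z_\alpha$ or $V_i$, the supports have disjoint interiors. Hence these sums also have universally bounded values and first two derivatives, and $0\le Z_\alpha\le1$.

Choose $C_1\ge1$ such that
$$\|\nabla Z_\alpha\|\le C_1,\quad\|\nabla_zV_i\|\le C_1/\rho,\quad|\eta_i'|\le C_1,\quad|\chi_i'|\le C_1\sqrt{\chi_i}.$$
The last bound holds because $\chi_i$ is nonnegative with bounded second derivative. Set
$$\Gamma_1=8(1+2C_1),\qquad\Gamma_2=(1+C_1\Gamma_1/\rho)/\rho.$$
Then choose $\varepsilon_0<1/4$ and $M_0\ge12$ with
$$\varepsilon_0+6C_1\Gamma_2\varepsilon_0+4C_1\sqrt{\Gamma_1(\varepsilon_0+2C_1/M_0)}\le0.1. \tag{3}$$
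The constant $C_0$ is chosen last.

**Part (a).** At any $y$, at most seven stages contribute terms containing $\eta_i$ or $\chi_i$. These terms have gradient and Hessian of size $O(\sqrt m)$.

For a sum $\sum_i\lambda_i(y)Z_i(v_i)$, the register part of the Hessian is block diagonal with bounded blocks. The mixed part and the clock entry are bounded because $\sum_i|\lambda_i'|\le2$ and $\sum_i|\lambda_i''|=O(1)$. The gradient is $O(\sqrt M)$. The terms in $\Phi$ and $\Omega$ obey the same bounds.

**Part (b).** Gaussian concentration gives
$$\Pr(\|e_{j,i}\|>4)\le e^{-4n},\qquad\Pr(|\|c_i\|^2-1|>\varepsilon_0)\le2e^{-n\varepsilon_0^2/8}.$$
The density of a center is at most $(n/2\pi)^{n/2}$, and the unit ball has volume at most $(2\pi e/n)^{n/2}$. So $u_{i,s_i}$ fails to be isolated with probability at most $(S-1)(4\sqrt e\rho)^n\le e^{-n}$. The two graphs have a second common point with probability at most $1/R$. A union bound and (1) finish the proof.

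**Part (c).** On a regular input, the share terms in $H$ equal $-\Gamma_2\sum_i\eta_i\langle c_i,\psi(z_{[i]})\rangle$, with $\|c_i\|\le2$. Apart from $\Phi,\Omega\ge0$, which vanish at the origin, each stage contributes a bounded amount. This gives the gap bound.

Now suppose $\|\nabla H\|\le\varepsilon_0$.

*Workspaces.* Let $|y_i|<3$ and $z=z_{[i]}$. No other stage acts on $z$, so
$$\|\psi(z)-\eta_iD\psi(z)c_i\|\le\frac{\varepsilon_0+\chi_iC_1\Gamma_1/\rho}{\Gamma_2}\le\rho. \tag{4}$$
If $\|z\|\ge4$, the left side is at least $2$. Hence $\|z\|<4$, and the left side equals $\|z-\eta_ic_i\|$. For $|y_i|\le2$ we have $\eta_i=1$, so $z$ lies within $\rho$ of $u_{i,s_i}$ and
$$V_i(z,\cdot)=\tfrac12\|\psi(\cdot-\ell(W_i))\|^2.$$

*Registers.* Let $|y_i|\le2$ and $D_i=\|v_i-\ell(W_i)\|$. If $D_i>0$, differentiate $H$ in the unit direction from $\ell(W_i)$ to $v_i$. The $V_i$ term contributes a nonnegative amount. By convexity, $\Omega$ contributes at least $\Omega(v_i)/D_i\ge0$.

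If $D_i\ge4$, both $Z$ terms vanish near $v_i$ and $\Omega(v_i)/D_i\ge(D_i-3)/D_i\ge1/4$. This is impossible. Hence $D_i<4$ and
$$\Gamma_1\chi_iD_i\le\varepsilon_0+2C_1|\lambda_i|. \tag{5}$$
For $|y_i|\le1$ we have $\chi_i=1$, so $D_i\le1/8$ and $Z_{\alpha_i}(v_i)=Z_{\beta_i}(v_i)=1$.

*Clock.* There are three contributions to $\partial_yH$.

The first is $\Gamma_2\sum_i\eta_i'(\eta_i-\langle c_i,z_{[i]}\rangle)$. Only stages with $2<|y_i|<3$ contribute, and there are at most two. For them $\chi_i=0$, so (4) and regularity give $|\eta_i-\langle c_i,z_{[i]}\rangle|\le3\varepsilon_0$. The contribution is at most $6C_1\Gamma_2\varepsilon_0$.

The second is $\Gamma_1\sum_i\chi_i'V_i$. Since $V_i\ge0$, a term can be positive only if $-2<y_i<-1$, which holds for at most one stage. There $|\lambda_i|\le1/M$. By (5) and $D_i<4$,
$$\tfrac12\Gamma_1\chi_i'D_i^2\le\tfrac12C_1\Gamma_1\sqrt{\chi_i}\,D_i^2\le4C_1\sqrt{\Gamma_1(\varepsilon_0+2C_1/M)}.$$

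For the third, write $X_i=Z_{\alpha_i}(v_i)+Z_{\beta_i}(v_i)$. We have $X_i=2$ whenever $\omega_i\ne0$, so
$$-\sum_i\lambda_i'X_i=-2+\frac1M\sum_iX_i.$$

Since $\partial_yH\ge-\varepsilon_0$, inequality (3) yields $\frac1M\sum_iX_i\ge1.9$. As $X_i\le2$, at least $0.9M$ stages have $X_i>1$. For each of them, $v_i$ is at distance less than $1/4$ from the point of a label in each graph. Label points are $1/2$-separated, so these two labels coincide and equal $W_i$. ∎

### C. Proof of Lemma 3

**A likelihood bound.** Fix all losses and a set of clients with total load at most $B$. Let $P_*$ be the law of the transcript when their channel outputs are replaced by independent fair bits or standard normals. Let $\Lambda$ be the density of the true law with respect to $P_*$.

The density $\Lambda$ has one factor per replaced channel use. That factor depends only on the transcript and the speaker's loss. Its conditional second moment is $2$ for a bit, and the exponential of the load for a Gaussian use. Thus the squared running product, times $e^{-\text{load so far}}$, is a supermartingale. Therefore
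$$\mathbb E_*\Lambda^2\le e^B. \tag{6}$$
Apply this to all clients. By Jensen's inequality, the transcript has KL divergence at most $b$ from a law that does not depend on the losses. Under any input distribution, its mutual information with the inputs is thus at most $b$.

**Setup.** Fix a stage $i$. Condition on all shares, centers and indices, and on the tables of the other stages. Drop the subscript $i$ from the tables, and write $W=W_i$.

Let $Q$ make $\alpha,\theta,\beta$ independent and uniform. The true law $P$ has density $R^2\mathbf 1\{W\in\operatorname{graph}\alpha\}$ with respect to $Q$. Pad the protocol with empty steps to length $b$, and let $\pi_t$ be the transcript after $t$ steps.

Under $Q$, the likelihood of $\pi_t$ factors, so $\alpha$ and $(\theta,\beta)$ are independent given $\pi_t$. Let $q_t$ be the posterior law of $(\theta,\beta)$. It changes only when a holder of $H_0$ speaks. It is determined by $\pi_t$ and the other components of $Y$, and does not otherwise depend on the shares or on $s_i$.

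Let $\mu$ be uniform on labels and put $\tau=1/(1000b)$. Say that $s\in[S]$ is *exposed* at time $t$ if the law of $W_{i,s}$ under $q_t$ is more than $\tau$ from $\mu$ in total variation. No index is exposed at time $0$. Let $\mathcal L_i$ consist of the indices exposed at some time $t$ at which $\mathrm{KL}(q_t\|\text{uniform})\le200b$.

**Size of $\mathcal L_i$.** Fix such a time. Under $q_t$, let $\kappa_s$ be the divergence of $\theta(s)$ given $\beta$ from uniform, averaged over $\beta$. The chain rule and superadditivity of divergence from a product law give
$$\sum_s\kappa_s\le200b,\qquad\sum_{a\in[R]}\mathrm{KL}(\beta(a)\|\text{uniform})\le200b.$$
Let $a$ be uniform on $[R]$ and independent of $\beta$. By Pinsker's inequality, the law of $W_{i,s}$ is within $\sqrt{\kappa_s/2}$ of that of $(a,\beta(a))$. The latter is within $\sqrt{100b/R}\le\tau/2$ of $\mu$.

An exposed index therefore has $\kappa_s>\tau^2/2$. There are at most $400b/\tau^2$ such indices at each time, so $|\mathcal L_i|\le400b^2/\tau^2=R$.

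**Comparing $P$ and $Q$.** Let $t^*$ be the first time at which $s_i$ is exposed, or $b$ if there is none. Put
$$A_t(w)=R^2\,Q(w\in\operatorname{graph}\alpha\mid\pi_t).$$
By conditional independence, the $P$-law of $(\pi_t,W)$ has density $A_t(W)$ with respect to its $Q$-law. Since $t^*$ is a stopping time, the total variation distance between the two laws of $(\pi_{t^*},W)$ equals
$$\mathbb E_Q(1-A_{t^*}(W))_+.$$

The function $A_t$ is the $\mu$-density of the posterior law of $(a,\alpha(a))$, with $a$ uniform. Superadditivity, Pinsker's inequality and the information bound give
$$\mathbb E_Q\int(1-A_t)_+\,d\mu\le\sqrt{b/(2R)}\le\tau. \tag{7}$$
If $s_i$ is first exposed at time $t$, a holder of $H_0$ has just spoken, so $A_t=A_{t-1}$. Consequently
$$(1-A_{t^*}(W))_+\le\sum_{t=0}^b\mathbf 1\{s_i\text{ is not exposed at }t\}\,(1-A_t(W))_+.$$
When $s_i$ is not exposed, the conditional law of $W$ is within $\tau$ of $\mu$. By (7), each summand has expectation at most $2\tau$. The total variation distance is thus at most $2\tau(b+1)\le0.004$.

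**Conclusion.** If $\hat W_i=W$ and $s_i\notin\mathcal L_i$, one of two events occurs.

- The index $s_i$ is never exposed and $\hat W_i=W$. This has $Q$-probability at most $\tau+R^{-3}\le0.002$.
- We have $\mathrm{KL}(q_{t^*}\|\text{uniform})>200b$. The $Q$-expectation of this divergence is the mutual information between $(\theta,\beta)$ and the stopped transcript, which is at most $b$. So this has $Q$-probability at most $0.005$.

Both events are determined by $(\pi_{t^*},W)$. Their union therefore has $P$-probability at most $0.011$. Averaging over the conditioning proves the lemma. ∎

### D. Proof of Lemma 4

Each $c_i$ has the same law as the other centers. Hence $\mathbf s=(s_1,\dots,s_M)$ is uniform and independent of $Y$. For fixed $Y$ and transcript $\pi$, the fraction of vectors $\mathbf s$ with at least $M/2$ entries in the lists is at most
$$\gamma=2^M(R/S)^{M/2}.$$

Define $P_*$ and $\Lambda$ as in Appendix C, replacing the outputs of the holders of $H_1,\dots,H_m$. Then $P_*$ depends only on $Y$. For every input, (6) gives $\mathbb E_*\Lambda^2\le e^{mMd}$.

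If $m=1$, the event $\mathcal E$ has probability at most $\gamma$ in the experiment with replaced outputs. By Cauchy–Schwarz,
$$\Pr(\mathcal E)^2\le e^{Md}\gamma\le e^{(13+1-18)nM},$$
which suffices.

Now let $m\ge2$, $p=m/(m-1)$ and $D=nM$. We use the sharp Young inequality [18], [19] in the following form. For nonnegative measurable $g_1,\dots,g_m$ on $\mathbb R^D$ and every $x$,
$$(g_1*\cdots*g_m)(x)\le\Big(\frac{p^{m-1}}m\Big)^{D/2}\prod_j\|g_j\|_p. \tag{8}$$
Note that $p^{m-1}\le e$.

Write $e_j=(e_{j,i})_i$ and $\mathbf c=(c_i)_i$. Let $\varphi$ be the density of $\mathcal N(0,I_D/n)$, and let $\mathbb E_e$ denote expectation over independent shares with this density. For fixed $\pi$ and tables $\alpha=(\alpha_i)_i$, the likelihood factors as $\Lambda=\prod_j\Lambda_j(e_j)$. By (8) and $\varphi^p\le\varphi(0)^{p-1}\varphi$,
$$\mathbb E_e[\Lambda\mid\mathbf c]=\frac{\big((\varphi\Lambda_1)*\cdots*(\varphi\Lambda_m)\big)(\sqrt m\,\mathbf c)}{m^{-D/2}\varphi(\mathbf c)}\le e^{D/2}\frac{\varphi(0)}{\varphi(\mathbf c)}\big(\mathbb E_e\Lambda^p\big)^{1/p}. \tag{9}$$
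If all $\|c_i\|\le2$, then $\varphi(0)/\varphi(\mathbf c)\le e^{2D}$. The resulting bound does not depend on $\mathbf c$.

Given $(Y,\mathbf s)$, the shares and $\alpha$ are independent. The shares have their Gaussian law conditioned on $\mathbf c=(u_{i,s_i})_i$. The law of $\alpha$ is at most $R^{2M}$ times the uniform law. Apply (9) and then average over $\mathbf s$ to obtain
$$\Pr(\mathcal E)\le R^{2M}\gamma\,e^{2.5D}\;\mathbb E_Y\,\mathbb E_{\alpha\text{ uniform}}\,\mathbb E_*\big(\mathbb E_e\Lambda^p\big)^{1/p}.$$
Since $\mathbb E_*\Lambda=1$ and $1<p\le2$, Hölder's inequality gives $\mathbb E_*\Lambda^p\le(\mathbb E_*\Lambda^2)^{p-1}$. By Jensen's inequality, the last expectation above is at most
$$e^{mMd(p-1)/p}=e^{Md}\le e^{13D}.$$
Finally, $2R^{2.5}\le2^r\le e^n$ and $\sqrt S\ge e^{18n}$. Hence
$$\Pr(\mathcal E)\le e^{(1+2.5+13-18)D}\le e^{-nM}.\qquad∎$$

### E. Proof of Lemma 5

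Let $M$ be the largest multiple of $6$ not exceeding $M^*$. Then $M\ge M^*/2\ge M_0$. Put $b=\lceil e^{d/T}\rceil$.

The first condition in (2) implies $\sqrt m\le T$, so $mM\le T^2\le b$. Also $C_0M\ln b\le2C_0Md/T\le d$. Thus (1) holds.

Split $\mathcal A$ into $m$ equal groups and give $H_j$ to group $j$. Give $H_0$ to $\nu$ other clients and the zero loss to the rest. Rescale each $H_j$, $0\le j\le m$, to
$$x\mapsto\frac{La^2}{C_0\sqrt m}H_j(x/a),\qquad a=C_2\frac K\nu\frac{\sqrt m\,\epsilon}L.$$
Then $f(x)=(a\epsilon/\varepsilon_0)H(x/a)$. So $\|\nabla f(x)\|\le\epsilon$ exactly when $\|\nabla H(x/a)\|\le\varepsilon_0$.

By Lemma 2(a), on every input each loss is $L$-smooth. Its gradient norm is at most $C_2(K/\nu)\epsilon(\sqrt m+\sqrt M)$, which is at most $G$ by (2). The hard budgets therefore apply to all inputs used in Appendices C and D. On regular inputs the gap is at most
$$C_2^2\frac K\nu\frac{\sqrt m\,\epsilon^2M}L\le F,$$
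so Assumption 1 holds.

Suppose that a protocol as in the lemma exists. With probability at least $0.95\cdot\frac23>0.6$, the input is regular and the protocol succeeds. Fix a shared string for which this remains true. On that event, at least $0.9M$ answers are correct by Lemma 2(c).

By Lemma 3 and Markov's inequality, the probability that at least $0.4M$ stages are correct but have $s_i\notin\mathcal L_i$ is at most $0.05$. Hence $\Pr(\mathcal E)\ge0.55$. The load on $\mathcal A$ is at most $mMd$, so this contradicts Lemma 4. ∎

### F. Proof of Theorem 1

The assumptions give $1/c\le G/\epsilon\le cT$. They also make $e^{d/T}$ larger than any required constant multiple of $dT^2$.

**Converse.** Take
$$m=\min\Big\{\lfloor K/2\rfloor,\ \big\lfloor(G/(8C_2\epsilon))^2\big\rfloor\Big\}\ge1.$$
Let $\nu$ be the largest multiple of $m$ not exceeding $K/2$, so that $\nu\ge K/4$. Then
$$M^*\ge\frac{LF}{32C_2G\epsilon}\ge2M_0.$$
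The left side of the second condition in (2) is at most $G/2+G/4$. Since $mM^*d\le dT^2\le e^{d/T}$, Lemma 5 gives
$$B^*\ge mM^*d/2=\Omega(\sqrt m\,dT).$$
Finally, $\sqrt m=\Theta(\min\{\sqrt K,G/\epsilon\})$.

**Achievability.** Note that $J\le T'$. If $J^2\le K$, use Mode II. The expected number of uploads is at most $(T'/J+1)J^2+T'J\le3T'J$.

Otherwise use Mode I with $\Delta_k=\lceil\sqrt K\rceil$. The initial uploads cost $O(Kd\ln(2+J/\sqrt K))=O(d\sqrt KT')$ bits. The expected number of later uploads is at most $2T'\sqrt K$.

In both cases the expected number of bits has the claimed order. The actual number depends only on the shared string. If it exceeds nine times its mean, stop without communicating. This happens with probability at most $1/9$. By Lemma 1, the untruncated scheme is inaccurate with probability at most $1/9$.

On the Gaussian uplink, pad each packet to a length $q\ge d$. Encode it by one of $2^q$ points at mutual distance at least $1/2$ in the unit ball of $\mathbb R^q$, scaled to received radius $12\sqrt q$. This takes $q$ channel uses and load at most $144q$.

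Nearest-point decoding fails only if the noise has norm at least $3\sqrt q$, which has probability at most $e^{-2q}$. There are $O(T^2)$ packets, so some packet is decoded incorrectly with probability at most $1/9$. If an error puts a later message out of range, the client sends a default codeword, so the budget always holds. The total failure probability is at most $1/3$. ∎

### G. Proof of Theorem 2

**Part (a).** Use Mode I with
$$\Delta_k=\Big\lceil KB_k^{-1}\Big(\sum_lB_l^{-2}\Big)^{-1/2}\Big\rceil.$$
Then $\Delta_k\le K$ and $\sum_k\Delta_k^2\le2K^2+2K\le4K^2$.

By Chernoff's bound, some client makes more than $2T'/\Delta_k$ randomly selected uploads with probability at most $Ke^{-T'/(3K)}$. This is at most $1/9$, because $T/K\ge C\ln(2+G/\epsilon)$ and $G/\epsilon\ge\sqrt K$. In that case, stop without communicating.

Otherwise the load of client $k$ is
$$O\big(dT/\Delta_k+d\ln(2+G/\epsilon)\big)=O(dT/\Delta_k)=O(\Psi B_k),$$
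which is at most $B_k$ when $\Psi\le c$. Since $K\le T$, there are $O(T^2)$ packets and $O(dT^2)$ channel uses. Accuracy and channel coding follow as in Appendix F.

**Part (b).** Write $B_{(1)}\le\dots\le B_{(K)}$ for the ordered budgets. For $m\le K/2$, let $\mathcal A$ consist of the $m$ clients with the smallest budgets, and take $\nu=m$. Then
$$M^*=\frac{\sqrt m\,T}{64C_2^2K}\ge2M_0.$$
Since $T/K$ is large and $G^2\ge KLF$, the left side of the second condition in (2) is at most
$$C_2\sqrt{K/T}\,\sqrt{KLF}+\tfrac18\sqrt{KLF}\le G.$$
Lemma 5 gives $mB_{(m)}\ge mM^*d/2$, that is, $B_{(m)}\ge c\sqrt m\,dT/K$.

For $m>K/2$, use $B_{(m)}\ge B_{(\lfloor K/2\rfloor)}$ and decrease $c$. Finally,
$$\Psi^2\le c^{-2}\sum_{m=1}^K\frac1m=O(\ln K).\qquad∎$$
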